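# On Relative Chebyshev Radii of Finite Sets and Mosco Convergence of Convex Sets

Claude

*Autonomous unpublished manuscript*

We ask whether convergence of closed convex sets can be recognized from the Chebyshev radii of finite sets relative to them, and how many points these finite sets must have. In a real Banach space, such radii are shown to generate the slice topology exactly when the space has the ball-generated property. In particular, they generate the Mosco topology in every reflexive space, with no Kadec assumption on the dual norm. The number of points needed is $m$ in $L_p([0,1];E)$ when $1<p<\infty$ and $E$ is polyhedral of dimension $m$. For uniformly convex norms on $\ell_2$ arbitrarily close to the usual norm, this number takes each of the values $1,2,\dots,\infty$.

## 1. INTRODUCTION

A useful notion of convergence for constraint sets should make the optimal values of approximation problems converge. Conversely, one would like a small supply of problems whose optimal values suffice to detect the convergence. The simplest candidate is the approximation of one point. The next simplest is the simultaneous approximation of several points, where the optimal value is a relative Chebyshev radius.

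Let $CC(X)$ be the family of nonempty closed convex subsets of a real Banach space $X$. Following Mosco [10], one writes $C_k\to^M C$ when two conditions hold: $(M_1)$ every point of $C$ is the norm limit of points $x_k\in C_k$, and $(M_2)$ every weak limit of points chosen from a subsequence of $\langle C_k\rangle$ lies in $C$. Beer [2] showed that this is sequential convergence in the *Mosco topology* $\tau_M$, which has as a subbase the families

$$V^-=\{C: C\cap V\ne\varnothing\},\qquad (K^c)^+=\{C: C\cap K=\varnothing\},$$

with $V$ open and $K$ weakly compact. Outside reflexive spaces its role is taken by the slice topology. For descriptions of these topologies by gap and excess functionals, or by the distance functionals of all equivalent norms together, see [3, 4].

In a reflexive space, Mosco convergence implies convergence of distances [15] and of relative Chebyshev radii [5, 12]. Shunmugaraj and Pai [12, Theorem 3.4] list convergence of the radii, and convergence of the centers, among nine statements that are equivalent under geometric assumptions on the norm. To return from radii to Mosco convergence they use only one-point sets, and so they assume that the dual norm is Kadec. For one-point sets this assumption is necessary, by a theorem of Borwein and Fitzpatrick [6], which Borwein and Vanderwerff [7] extended to slice convergence in arbitrary Banach spaces. This leaves a question that we have not found in the literature: *do radii of sets with more than one point detect Mosco convergence when distances do not, and if so, how many points are needed?*

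We answer both parts. Section 3 gives a criterion for the radii of sets with at most $n$ points to generate the slice topology. Section 4 shows that finite sets generate it precisely when $X$ has the ball-generated property of Godefroy and Kalton [9]. Hence finite sets detect Mosco convergence in every reflexive space. Section 5 shows that no fixed number of points serves for all reflexive spaces. We compute the number for $L_p([0,1];E)$, with $1<p<\infty$ and $E$ finite dimensional and polyhedral. We then realize every value, including $\infty$, by uniformly convex norms on $\ell_2$ arbitrarily close to the usual one.

## 2. PRELIMINARIES

Throughout, $X$ is a nonzero real Banach space, and $U$, $U^*$ are the closed unit balls of $X$, $X^*$. A *ball* is a set $y+\rho U$ with $\rho>0$. A *polytope* is the convex hull of a nonempty finite set. As in [12], $(R)$ is the class of strictly convex spaces, and $(H)$ (resp. $(H^*)$) is the class of spaces for which the norm and weak (resp. weak\*) topologies agree on the unit sphere (resp. the dual unit sphere).

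For a nonempty bounded set $F$ and $C\in CC(X)$, put

$$r(F;x)=\sup_{y\in F}\|x-y\|,\qquad \operatorname{rad}(F;C)=\inf_{x\in C}r(F;x),$$

and let $\operatorname{Cent}(F;C)$ be the set where the infimum is attained. The function $r(F;\cdot)$ is convex and 1-Lipschitz, with bounded sublevel sets.

Let $\mathcal F_n$ be the class of nonempty sets with at most $n$ points, $\mathcal F_\infty$ the class of nonempty *finite* sets, and $\mathcal F_b$ the class of nonempty bounded sets. For $n\in\{1,2,\dots,\infty,b\}$, let $\tau_n$ be the weakest topology on $CC(X)$ making $\operatorname{rad}(F;\cdot)$ continuous for all $F\in\mathcal F_n$. Thus $\tau_1$ is the Wijsman topology.

Write $D(B,C)=\inf\{\|x-c\|:x\in B,\ c\in C\}$. The *slice topology* $\tau_S$ is generated by the families $V^-$, with $V$ open, and $\{C:D(B,C)>0\}$, with $B\in CC(X)$ bounded. It equals $\tau_M$ when $X$ is reflexive [3].

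We call $g\in X^*$ a *Kadec functional* if every net in $\|g\|U^*$ converging weak\* to $g$ converges to $g$ in norm. Scalar multiples of Kadec functionals are Kadec functionals.

An ultrafilter $\mathfrak u$ on $X$ is *bounded* if $RU\in\mathfrak u$ for some $R>0$. Then $\lim_{\mathfrak u}\phi=\lim_{\mathfrak u}\phi(x)$ exists for every real function $\phi$ that is bounded on bounded sets.

We shall use the following case of Fenchel duality [11]. If balls $B_1,\dots,B_m$ have a common interior point, then each $f\in X^*$ has a decomposition

$$f=\sum_j g_j\quad\text{with}\quad \sum_j\sup g_j(B_j)=\sup f\Big(\bigcap_jB_j\Big).\tag{2.1}$$

## 3. TOPOLOGIES DETERMINED BY CHEBYSHEV RADII

In this section $X$ need not be reflexive. We first place the topologies $\tau_n$ between the two familiar ones.

**LEMMA 3.1.** *For every open set $V$ we have $V^-\in\tau_1$, and*

$$\tau_1\subset\tau_2\subset\dots\subset\tau_\infty\subset\tau_b\subset\tau_S.$$

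*Proof.* The family $V^-$ is the union of the families $\{C:\operatorname{rad}(\{x\};C)<\varepsilon\}$ over all balls $x+\varepsilon U\subset V$. Among the inclusions only the last needs proof. Fix $F\in\mathcal F_b$. We have

$$\{C:\operatorname{rad}(F;C)<\alpha\}=\{x:r(F;x)<\alpha\}^-,$$

which gives upper semicontinuity. If $\alpha<\operatorname{rad}(F;C_0)$, put $B=\{x:r(F;x)\le\alpha\}$. Either $B$ is empty or $D(B,C_0)\ge\operatorname{rad}(F;C_0)-\alpha>0$. Every $C$ missing $B$ satisfies $\operatorname{rad}(F;C)\ge\alpha$, and lower semicontinuity follows. ∎

**DEFINITION.** Let $n\in\{1,2,\dots,\infty,b\}$. A set $C\in CC(X)$ *$n$-screens* a bounded ultrafilter $\mathfrak u$ if

$$\operatorname{rad}(F;C)\le\lim_{\mathfrak u}r(F;x)\qquad\text{for all }F\in\mathcal F_n.$$

The next lemma turns this inequality into convergence of sets.

**LEMMA 3.2.** *Suppose $C$ $n$-screens $\mathfrak u$, and let $A\in\mathfrak u$. Then every $\tau_n$-neighborhood of $C$ contains a set $\operatorname{co}(Q\cup\{x\})$, where $Q\subset C$ is a polytope and $x\in A$.*

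*Proof.* Let $F_1,\dots,F_m\in\mathcal F_n$ and $\varepsilon>0$. Choose a polytope $Q\subset C$ with $\operatorname{rad}(F_j;Q)<\operatorname{rad}(F_j;C)+\varepsilon$ for all $j$. These upper bounds persist for $Q_x=\operatorname{co}(Q\cup\{x\})$. It therefore suffices to show that

$$\lim_{\mathfrak u}\operatorname{rad}(F;Q_x)\ge\operatorname{rad}(F;C)\qquad(F\in\mathcal F_n).$$

For each $x$, choose a point $(1-t_x)q_x+t_xx$ of $\operatorname{Cent}(F;Q_x)$, with $t_x\in[0,1]$ and $q_x\in Q$. By compactness, $t_x\to t$ and $q_x\to q\in Q$ along $\mathfrak u$. Since $\mathfrak u$ is bounded, the limit in question equals $\lim_{\mathfrak u}r(F;(1-t)q+tx)$.

If $t=0$, this is $r(F;q)\ge\operatorname{rad}(F;C)$. If $t>0$, put $F'=t^{-1}(F-(1-t)q)\in\mathcal F_n$. The limit is then

$$t\lim_{\mathfrak u}r(F';x)\ge t\operatorname{rad}(F';C)=\operatorname{rad}\big(F;(1-t)q+tC\big)\ge\operatorname{rad}(F;C),$$

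because $(1-t)q+tC\subset C$. ∎

For a bounded ultrafilter $\mathfrak u$ and $f,g\in X^*$, define

$$\pi_{\mathfrak u}(g)=\inf\{\sup g(B): B\text{ a ball},\ B\in\mathfrak u\},\qquad
\pi^n_{\mathfrak u}(f)=\inf\sum_j\pi_{\mathfrak u}(g_j).$$

The second infimum is over all finite decompositions $f=\sum_jg_j$ with at most $n$ terms. If $RU\in\mathfrak u$, then

$$\lim_{\mathfrak u}f\le\pi^n_{\mathfrak u}(f)\le\pi_{\mathfrak u}(f)\le R\|f\|.\tag{3.1}$$

We can now state the criterion.

**THEOREM 3.3.** *For $n\in\{1,2,\dots,\infty\}$ the following statements are equivalent.*

(1) $\tau_n=\tau_S$;

(2) *whenever $C$ $n$-screens a bounded ultrafilter $\mathfrak u$, we have $\inf f(C)\le\lim_{\mathfrak u}f$ for all $f\in X^*$;*

(3) *$\pi^n_{\mathfrak u}(f)=\lim_{\mathfrak u}f$ for every bounded ultrafilter $\mathfrak u$ and every $f\in X^*$.*

*Proof.* $(1)\Rightarrow(2)$. Suppose $C$ $n$-screens $\mathfrak u$, $RU\in\mathfrak u$, and $\lim_{\mathfrak u}f<\alpha<\inf f(C)$. The set $B=\{x\in RU:f(x)\le\alpha\}$ belongs to $\mathfrak u$, and $D(B,C)>0$. By Lemma 3.2, every $\tau_n$-neighborhood of $C$ contains a set meeting $B$. Hence $\tau_n\ne\tau_S$.

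$(2)\Rightarrow(1)$. Let $B\in CC(X)$ be bounded, with $D(B,C)>\varepsilon>0$. Put $B'=B+\varepsilon U$ and choose $f$ with $\sup f(B')<\inf f(C)$. Consider the sets

$$L(F,\rho)=\{x:r(F;x)\le\rho\},\qquad F\in\mathcal F_n,\quad \rho<\operatorname{rad}(F;C).$$

If no finite number of them covered $B'$, some ultrafilter would contain $B'$ and all their complements. It would be $n$-screened by $C$, contrary to (2). So finitely many sets $L(F_j,\rho_j)$ cover $B'$.

The conditions $\operatorname{rad}(F_j;C')>\rho_j$ define a $\tau_n$-neighborhood of $C$. Its members $C'$ miss $B'$, and so satisfy $D(B,C')\ge\varepsilon$. Together with Lemma 3.1, this proves (1).

$(2)\Rightarrow(3)$. The case $f=0$ follows from (3.1). Let $f\ne0$ and $\alpha>\lim_{\mathfrak u}f$. By (2), the half-space $C=\{f\ge\alpha\}$ does not $n$-screen $\mathfrak u$. Thus there are $F\in\mathcal F_n$ and $\rho$ with

$$\lim_{\mathfrak u}r(F;x)<\rho<\operatorname{rad}(F;C).$$

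The balls $y+\rho U$, $y\in F$, belong to $\mathfrak u$ and have a common interior point, and $f<\alpha$ on their intersection. By (2.1), $\pi^n_{\mathfrak u}(f)\le\alpha$.

$(3)\Rightarrow(2)$. Suppose $C$ $n$-screens $\mathfrak u$ and $\lim_{\mathfrak u}f<\inf f(C)$. By (3), there are a decomposition $f=\sum_j g_j$ with at most $n$ terms and balls $B_j=y_j+\rho_jU\in\mathfrak u$ such that

$$\sum_j\sup g_j(B_j)<\inf f(C).\tag{3.2}$$

Let $\rho=\max_j\rho_j$. For a unit vector $z_j$, the ball $y_j-(\rho-\rho_j)z_j+\rho U$ contains $B_j$. The supremum of $g_j$ on it exceeds $\sup g_j(B_j)$ by $(\rho-\rho_j)(\|g_j\|-g_j(z_j))$, which can be made arbitrarily small. We may therefore assume that all the radii equal $\rho$.

Let $F$ be the set of centers $y_j$. Then $\operatorname{rad}(F;C)\le\lim_{\mathfrak u}r(F;x)\le\rho$. For $c\in C$,

$$f(c)\le\sum_j\big(g_j(y_j)+r(F;c)\|g_j\|\big).$$

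Taking the infimum over $c$ gives $\inf f(C)\le\sum_j\sup g_j(B_j)$, contradicting (3.2). ∎

The following lemma is a variant of the ball separation property of weak\* points of continuity due to Chen and Lin [8]. We prove the form that we need.

**LEMMA 3.4.** *If $g$ is a Kadec functional, then $\pi_{\mathfrak u}(g)=\lim_{\mathfrak u}g$ for every bounded ultrafilter $\mathfrak u$.*

*Proof.* We may assume $\|g\|=1$ and $RU\in\mathfrak u$. Put $s_0=\lim_{\mathfrak u}g$ and fix $s>s_0$. Let $\Gamma\subset X^*\times\mathbb R$ consist of the pairs

$$\big(w^*\text{-}\lim_{\mathfrak u}h_x,\ \lim_{\mathfrak u}h_x(x)\big),$$

where $x\mapsto h_x$ ranges over all maps from $X$ to $U^*$. This set is convex and contains $(g,s_0)$. Choosing $h_x$ to norm $x-y$, we see that

$$\sup_{(h,s')\in\Gamma}\big(s'-h(y)\big)=\lim_{\mathfrak u}\|x-y\|\qquad(y\in X).$$

Take $\varepsilon>0$ with $s_0+R\varepsilon<s$, and a weak\* open set $W\ni g$ with $W\cap U^*\subset g+\varepsilon U^*$. If $(h,s')\in\Gamma$ and $h\in W$, then $\|h_x-g\|\le\varepsilon$ on a member of $\mathfrak u$, so $s'\le s_0+R\varepsilon$. Hence $(g,s)$ is outside the weak\* closure of $\Gamma$.

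By separation, there are $y\in X$ and $t\in\mathbb R$ with

$$\sup_{(h,s')\in\Gamma}\big(ts'-h(y)\big)<ts-g(y).$$

Since $(g,s_0)\in\Gamma$, we have $t>0$, and we normalize to $t=1$. The ball $y+(s-g(y))U$ then belongs to $\mathfrak u$, and the supremum of $g$ on it is $s$. ∎

**COROLLARY 3.5.** *If $n$ is finite and every element of $X^*$ is a sum of $n$ Kadec functionals, then $\tau_n=\tau_S$. If the Kadec functionals span a norm dense subspace of $X^*$, then $\tau_\infty=\tau_S$.*

*Proof.* The first assertion follows from Lemma 3.4 and Theorem 3.3. For the second, write $f$ as a finite sum of Kadec functionals plus a remainder $g_0$ of arbitrarily small norm. If $RU\in\mathfrak u$, then Lemma 3.4 and (3.1) give $\pi^\infty_{\mathfrak u}(f)\le\lim_{\mathfrak u}f+2R\|g_0\|$. ∎

## 4. FINITE SETS AND THE BALL-GENERATED PROPERTY

A Banach space has the *ball-generated property* if each of its bounded closed convex subsets is an intersection of finite unions of balls [9]; see also [1]. This property decides the first part of our question in every Banach space.

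**THEOREM 4.1.** *The following statements are equivalent.*

(1) $\tau_\infty=\tau_S$;

(2) $\tau_b=\tau_S$;

(3) *$X$ has the ball-generated property.*

*Proof.* $(1)\Rightarrow(2)$. Apply Lemma 3.1.

$(2)\Rightarrow(3)$. If (3) fails, there are a bounded $B\in CC(X)$ and a point $z\notin B$ such that no finite family of balls missing $z$ covers $B$. Let $\mathfrak u$ be an ultrafilter containing $B$ and the complement of every ball missing $z$. Then $\|z-y\|\le\lim_{\mathfrak u}\|x-y\|$ for all $y$, so $\{z\}$ $b$-screens $\mathfrak u$. By Lemma 3.2, every $\tau_b$-neighborhood of $\{z\}$ contains a set meeting $B$. Since $D(B,\{z\})>0$, statement (2) fails.

$(3)\Rightarrow(1)$. We verify statement (3) of Theorem 3.3. Suppose that $RU\in\mathfrak u$ and $\pi^\infty_{\mathfrak u}(f)>\lim_{\mathfrak u}f+2\varepsilon$ for some $f$ and some $\varepsilon>0$. The functional $\pi^\infty_{\mathfrak u}$ is sublinear. By the Hahn–Banach theorem and (3.1), there is $\Phi\in X^{**}$ with

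$$\Phi\le\pi^\infty_{\mathfrak u},\qquad \Phi(f)=\pi^\infty_{\mathfrak u}(f),\qquad\|\Phi\|\le R.$$

The bounded closed convex set $B=\{z\in2RU:f(z)\le-\varepsilon\}$ misses $0$, so it is covered by balls $B_1,\dots,B_m$ missing $0$. Choose $h_j\in X^*$ with $\sup h_j(B_j)<0$. Goldstine's theorem gives $c\in RU$ such that

$$f(c)>\lim_{\mathfrak u}f+2\varepsilon,\qquad h_j(c)+\sup h_j(B_j)<\Phi(h_j)\quad(1\le j\le m).$$

The first inequality shows that $c+B\in\mathfrak u$. Hence $c+B_j\in\mathfrak u$ for some $j$. But then

$$\pi_{\mathfrak u}(h_j)\le h_j(c)+\sup h_j(B_j)<\Phi(h_j)\le\pi_{\mathfrak u}(h_j),$$

which is impossible. ∎

The next corollary can be read off from Theorem 4.1 and the results of [9] on ball-generated sets. We give a direct argument.

**COROLLARY 4.2.** *If $X$ is reflexive, then $\tau_\infty=\tau_b=\tau_M$. Conversely, if $\tau_\infty=\tau_S$ for every equivalent norm on $X$, then $X$ is reflexive.*

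*Proof.* If $X$ is reflexive, $U^*$ is the closed convex hull of its strongly exposed points, by the Lindenstrauss–Troyanski theorem [14]. These points are Kadec functionals, so Corollary 3.5 and Lemma 3.1 apply.

Otherwise, take $\Phi\in X^{**}\setminus X$ and consider the equivalent norm

$$|x|=\operatorname{dist}(x,\mathbb R\Phi)=\sup\{g(x):g\in U^*\cap\ker\Phi\}.$$

By Goldstine's theorem, some bounded ultrafilter $\mathfrak u$ on $X$ converges weak\* to $\Phi$. Then $\lim_{\mathfrak u}|y-x|\ge|y|$ for all $y$, so $\{0\}$ $\infty$-screens $\mathfrak u$ in the new norm. Any $f$ with $\Phi(f)<0$ violates statement (2) of Theorem 3.3. ∎

For sequences this takes the following form.

**THEOREM 4.3.** *Let $X$ be reflexive, and let $C_k,C\in CC(X)$. Consider the statements*

(1) $C_k\to^MC$;

(2) *$\operatorname{rad}(F;C_k)\to\operatorname{rad}(F;C)$ for every nonempty bounded $F$;*

(3) *$\operatorname{rad}(F;C_k)\to\operatorname{rad}(F;C)$ for every nonempty finite $F$;*

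(4) *$\operatorname{Cent}(F;C_k)\to^M\operatorname{Cent}(F;C)$ for every nonempty finite $F$.*

*Then $(4)\Rightarrow(1)\Leftrightarrow(2)\Leftrightarrow(3)$. If also $X\in(R)\cap(H)$, all four are equivalent.*

*Proof.* Corollary 4.2 gives the equivalence of (1), (2) and (3). Assume (4). By reflexivity there is $z\in\operatorname{Cent}(F;C)$, and by $(M_1)$ it is the limit of points $z_k\in\operatorname{Cent}(F;C_k)$. Then $r(F;z_k)\to r(F;z)$, which is (3). For reflexive $X\in(R)\cap(H)$, the implication $(1)\Rightarrow(4)$ is due to Beer and Pai [5, Corollary 3.11]; see also [12, Theorem 3.4]. ∎

Thus the implications $(8)\Rightarrow(1)$ and $(9)\Rightarrow(1)$ of [12, Theorem 3.4] hold without the assumption $(H^*)$.

## 5. THE NUMBER OF POINTS NEEDED

In this section $X$ is reflexive. Corollary 4.2 justifies the following definition.

**DEFINITION.** Let $\nu(X)$ be the least $n\in\{1,2,\dots,\infty\}$ for which $\tau_n=\tau_M$.

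By [6, 7], $\nu(X)=1$ exactly when $X\in(H^*)$. Upper bounds for $\nu$ will come from Corollary 3.5, and lower bounds from the next lemma.

**LEMMA 5.1.** *Let $X$ be separable and reflexive, and let $n$ be finite. Suppose $\langle x_k\rangle$ is weakly null, $C\in CC(X)$ is bounded, $0\notin C$, and*

$$\operatorname{rad}(F;C)\le\liminf_k r(F;x_k)\qquad(F\in\mathcal F_n).\tag{5.1}$$

*Then there is a uniformly bounded sequence of polytopes $C_k$, not Mosco convergent to $C$, with $\operatorname{rad}(F;C_k)\to\operatorname{rad}(F;C)$ for all $F\in\mathcal F_n$. In particular, $\nu(X)>n$. If $X$ is uniformly convex, the center of each $F\in\mathcal F_n$ in $C_k$ also converges in norm to its center in $C$.*

*Proof.* Let $\mathfrak u$ be the image of a free ultrafilter on $\mathbb N$ under $k\mapsto x_k$. It is $n$-screened by $C$. Since $\operatorname{rad}(F;\cdot)$ changes uniformly by at most $\varepsilon$ when the points of $F$ move by at most $\varepsilon$, countably many sets $F$ generate $\tau_n$. So $C$ has a decreasing neighborhood base $\langle\mathfrak N_k\rangle$. Lemma 3.2 gives uniformly bounded polytopes $C_k\in\mathfrak N_k$ meeting $\{x_j:j\ge k\}$. As $0\notin C$, condition $(M_2)$ fails.

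Suppose $X$ is uniformly convex. Let $z_k$, $z$ be the centers of $F$ in $C_k$, $C$, and put $\rho=\operatorname{rad}(F;C)$. Convergence in $\tau_1$ gives $w_k\in C_k$ with $w_k\to z$. Choose $y_k\in F$ farthest from $(z_k+w_k)/2$. Both $\|z_k-y_k\|$ and $\|w_k-y_k\|$ have upper limit at most $\rho$, whereas

$$\|(z_k+w_k)/2-y_k\|\ge\operatorname{rad}(F;C_k)\to\rho.$$

Hence $z_k-w_k\to0$. ∎

Our weakly null sequences will be rapidly oscillating functions, as in the work of Smith and Turett [13] on property $(H)$ in Lebesgue–Bochner spaces. For $d\ge1$, let $S_d=\{\pm e_1,\dots,\pm e_d\}\subset\mathbb R^d$. Let $\xi$ be a 1-periodic function taking each value in $S_d$ on a subinterval of $[0,1)$ of length $1/(2d)$, and put $\xi_k(\omega)=\xi(k\omega)$. The indicator function of $\{\xi_k=e\}$ tends weak\* in $L_\infty[0,1]$ to $1/(2d)$. Therefore

$$\lim_k\int_0^1G(\omega,\xi_k(\omega))\,d\omega=\frac1{2d}\sum_{e\in S_d}\int_0^1G(\omega,e)\,d\omega\tag{5.2}$$

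whenever each $G(\cdot,e)$ is integrable.

**THEOREM 5.2.** *Let $1<p<\infty$, and let $E$ be an $m$-dimensional normed space whose unit ball is a polytope. Then $\nu(L_p([0,1];E))=m$.*

*Proof.* Write $X=L_p([0,1];E)$ and $X^*=L_q([0,1];E^*)$. Let $\mathcal V$ be the finite set of vertices of the dual ball of $E$.

*Upper bound.* Since $\mathcal V$ contains a basis of $E^*$, it suffices by Corollary 3.5 to show that $\phi v$ is a Kadec functional whenever $\phi\in L_q$ and $v\in\mathcal V$. Multiplication by a measurable sign is an isometry, so we may assume $\phi\ge0$ and $\|\phi\|_q=1$.

Choose a unit vector $e\in E$ and $\gamma>0$ such that $v(e)=1$ and $w(e)\le1-\gamma$ for all other $w\in\mathcal V$. Writing a unit vector of $E^*$ as a convex combination of vertices, we get

$$\big\|h-\|h\|v\big\|\le\frac2\gamma\big(\|h\|-h(e)\big)\qquad(h\in E^*).\tag{5.3}$$

The weak topology of $U^*$ is metrizable, so consider a sequence $g_k\in U^*$ converging weakly to $\phi v$. The functions $\alpha_k(\omega)=g_k(\omega)(e)$ and $\beta_k(\omega)=\|g_k(\omega)\|$ lie in the unit ball of $L_q$, and

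$$1\ge\int\phi^{q-1}\beta_k\ge\int\phi^{q-1}\alpha_k\to1.$$

By uniform convexity of $L_q$, both sequences converge to $\phi$ in norm. Now (5.3) gives $g_k\to\phi v$ in norm.

*Lower bound.* Let $n=m-1\ge1$. Choose $a\in E^*$ outside the finitely many subspaces spanned by at most $n$ vertices. For every $\mathbf v=(v_1,\dots,v_n)\in\mathcal V^n$, choose $c_{\mathbf v}\in E$ with

$$a(c_{\mathbf v})=1,\qquad v_j(c_{\mathbf v})=0\quad(1\le j\le n).$$

Let $R=\max\|c_{\mathbf v}\|$, and choose $u\in E$ such that $|v(u)-w(u)|\ge2R$ for all distinct $v,w\in\mathcal V$.

Suppose $y,c\in E$ and $v\in\mathcal V$ satisfy $v(y)=\|y\|$, $v(c)=0$ and $\|c\|\le R$. We claim that

$$\|y-c\|\le\tfrac12\big(\|y+u\|+\|y-u\|\big).\tag{5.4}$$

The right side is at least $\|y\|=v(y-c)$. For any other vertex $w$, it is at least

$$\tfrac12\big(v(y)+w(y)\big)+\tfrac12|v(u)-w(u)|\ge w(y)+R\ge w(y-c).$$

This proves (5.4).

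Put $C=\{c\in X:\|c\|\le R,\ \int a(c(\omega))\,d\omega=1\}$ and $x_k=\xi_ku$, with $d=1$. Given $y_1,\dots,y_n\in X$, let $v_j(\omega)$ be the first vertex, in a fixed ordering, that norms $y_j(\omega)$. The function $c(\omega)=c_{(v_1(\omega),\dots,v_n(\omega))}$ belongs to $C$. By (5.4), convexity of $t^p$, and (5.2),

$$\|y_j-c\|^p\le\int_0^1\tfrac12\big(\|y_j(\omega)+u\|^p+\|y_j(\omega)-u\|^p\big)\,d\omega=\lim_k\|y_j-x_k\|^p.$$

Thus (5.1) holds, and Lemma 5.1 gives $\nu(X)>m-1$. ∎

For $m\ge2$ these spaces are not strictly convex, and the lower bound used the finiteness of $\mathcal V$. To obtain uniformly convex examples, we replace $\mathcal V$ by an infinite set whose linear combinations remain sparse. For $K\in\mathbb N$, consider the compact set

$$V_K=\Big\{\sum_{l\ge1}s_l2^{-l!}: s_l\in\mathbb Z,\ |s_l|\le K\Big\}.$$

The point of the next lemma is that $\delta$ does not depend on the coefficients, however large they are.

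**LEMMA 5.3.** *For $n,K\in\mathbb N$ there is $\delta\in(0,1]$ such that, for every $\lambda\in\mathbb R^n$, the set*

$$\{\omega\in[0,1]:\operatorname{dist}(\omega,\lambda_1V_K+\dots+\lambda_nV_K)<\delta\}$$

*has measure at most $1/4$.*

*Proof.* Put $\Lambda=(n!)^2K^n$. For an integer $L\ge n$, put

$$N=2^{L!},\qquad \theta=N^{-L-1},\qquad \delta=8n\Lambda\theta N^n.$$

We take $L$ so large that $\delta\le1$. In particular, $4\Lambda\theta<N^{-n}$.

We first approximate ratios of determinants. Let $\mathcal E=\{0\}\cup\{l!/(L+1)!:l>L\}$. Collecting the terms with $l\le L$, we can write each element of $V_K$ as $\sum_{e\in\mathcal E}b_e\theta^e$, where $b_e\in N^{-1}\mathbb Z$ and $|b_e|\le K$. Each positive member of $\mathcal E$ exceeds $n$ times its predecessor, so a sum of $n$ members determines the summands up to order. Consequently, every $n\times n$ determinant with entries in $V_K$ has an expansion

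$$\sum_{h\ge0}P_h\theta^h,\qquad P_h\in N^{-n}\mathbb Z,\quad|P_h|\le\Lambda.$$

Let $\Delta,\Delta'$ be two such determinants, with $\Delta'\ne0$ and $|\Delta|\le|\Delta'|$. Let $h$ be the first index at which their coefficients $P,P'$ are not both zero. Then

$$\Delta=\theta^h(P+\zeta),\qquad\Delta'=\theta^h(P'+\zeta'),\qquad|\zeta|,|\zeta'|\le2\Lambda\theta.$$

We have $P'\ne0$, since otherwise $|P+\zeta|\ge N^{-n}-2\Lambda\theta>|\zeta'|$. For $\gamma=\Delta/\Delta'$ it follows that

$$|\gamma-P/P'|=|\zeta-\gamma\zeta'|/|P'|\le4\Lambda\theta N^n=\delta/(2n).$$

So all these ratios lie within $\delta/(2n)$ of a fixed set with at most $(3\Lambda N^n)^2$ points.

Now fix $\lambda$, and let $T=\{t\in V_K^n:|\lambda\cdot t|\le2\}$. This compact set spans $\mathbb R^n$, since it contains $2^{-l!}e_j$ for all $j$ and all large $l$. Choose $t^1,\dots,t^n\in T$ with determinant of maximal absolute value. By Cramer's rule, every $t\in T$ equals $\sum_j\gamma_jt^j$, where each $\gamma_j$ is a ratio of the kind just considered. Since $|\lambda\cdot t^j|\le2$, the set $\lambda\cdot T$ lies within $\delta$ of a set with at most $(3\Lambda N^n)^{2n}$ points.

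If $\omega\in[0,1]$, $t\in V_K^n$ and $|\omega-\lambda\cdot t|<\delta$, then $t\in T$. The measure in question is therefore at most

$$4\delta(3\Lambda N^n)^{2n}=32n\Lambda(3\Lambda)^{2n}N^{2n^2+n-L-1}.$$

This bound is independent of $\lambda$ and tends to zero as $L\to\infty$. ∎

We are ready for the main result of this section.

**THEOREM 5.4.** *Let $m\in\{1,2,\dots,\infty\}$ and $0<\varepsilon\le1$. There is a uniformly convex norm on $\ell_2$ with*

$$\|y\|\le\|y\|_2\le(1+\varepsilon)\|y\|$$

*for which $\nu=m$. Moreover, in this norm, for each positive integer $n<m$ there are a bounded closed convex set $C$ and uniformly bounded polytopes $C_k$, not Mosco convergent to $C$, such that the radius and the center in $C_k$ of every $F\in\mathcal F_n$ converge to its radius and center in $C$.*

*Proof.* Let $d=m$ if $m$ is finite, and $d=1$ if $m=\infty$. We identify $\ell_2$ isometrically with $L_2([0,1];\mathbb R^d)$, and write $|\cdot|$ for the Euclidean norm of $\mathbb R^d$.

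*Construction of the norm.* Let $\sigma=\sum_l2^{-l!}$, and choose a sequence $\langle t_l\rangle$ dense in $(0,1]$ with $t_l\ge2^{1-l}$. For $t\ge0$, put

$$\varphi_0(t)=\sum_{l\ge1}2^{-l!}\big(\lfloor t-t_l\rfloor+1\big).$$

This function is strictly increasing, with $\varphi_0(0)=0$ and $\varphi_0(t+1)=\varphi_0(t)+\sigma$. Also,

$$\varphi_0(t)\in V_K\qquad\text{whenever }0\le t\le K-1.\tag{5.5}$$

For $0<t<1$, let $l$ be the first index with $t_l\le t$. Then

$$\varphi_0(t)\le\sum_{j\ge l}2^{-j!}\le2^{1-l}\sigma\le\sigma t.$$

Hence $\sigma(t-1)\le\varphi_0(t)\le\sigma t$ for all $t\ge0$.

Choose $\kappa\in(0,1)$ with $(1+d\kappa)/(1-\kappa)\le(1+\varepsilon)^2$. Let $\varphi$ be the odd function equal to $(2\kappa/\sigma)\varphi_0(t/\kappa)$ for $t\ge0$, and put $M(t)=\int_0^t\varphi$. Then $M$ is even and convex, $\varphi(t)$ is a subgradient of $M$ at $t$, and

$$(1-\kappa)t^2-\kappa\le t^2-2\kappa|t|\le M(t)\le t^2.$$

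Define $\Psi:\mathbb R^d\to[0,\infty)$ by

$$\Psi(s)=\max_{1\le i\le m}\Big(s_i^2+\sum_{j\ne i}M(s_j)\Big)\quad(m<\infty),\qquad\Psi=M\quad(m=\infty).$$

The functional $I(y)=\int_0^1\Psi(y(\omega))\,d\omega$ is even and convex, and

$$(1-\kappa)\|y\|_2^2-d\kappa\le I(y)\le\|y\|_2^2.$$

In particular, it is Lipschitz on bounded sets. The set $U=\{I\le1\}$ is the unit ball of a norm satisfying the stated estimates.

*Uniform convexity.* Fix $\eta>0$ and an integer $J\ge4\kappa/\eta$. The increments of $\varphi$ over the intervals $[i\kappa/J,(i+1)\kappa/J]$, $i\in\mathbb Z$, are positive and take only finitely many values. An interval of length $h\ge\eta/2$ contains at least $hJ/(3\kappa)$ of these intervals. So there is $\beta\in(0,1/4]$ with $\varphi(u+h)-\varphi(u)\ge8\beta h$ for all real $u$ and all $h\ge\eta/2$. For $t=s+2h$, $h\ge0$, this gives

$$\frac{M(s)+M(t)}2-M\Big(\frac{s+t}2\Big)=\frac12\int_s^{s+h}\big(\varphi(u+h)-\varphi(u)\big)\,du\ge\beta\big((s-t)^2-\eta^2\big).$$

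The function $t^2$ satisfies the same midpoint estimate. Using, when $m<\infty$, an index at which the maximum defining $\Psi$ is attained at the midpoint, we obtain

$$\frac{I(y)+I(z)}2-I\Big(\frac{y+z}2\Big)\ge\beta\big(\|y-z\|_2^2-d\eta^2\big).$$

If $y,z\in U$ and $\|y-z\|_2^2\ge2d\eta^2$, then $I((y+z)/2)\le1-\beta d\eta^2$. Since $I$ is Lipschitz on bounded sets, $U$ contains a ball about $(y+z)/2$ whose radius depends only on $\eta$. The norm is therefore uniformly convex.

*Upper bound.* For $m=\infty$ there is nothing to prove. Let $m$ be finite, and let $g=\phi e_i$ with $\|\phi\|_2=1$. Since $\Psi(s)\ge s_i^2$, we have $g\in U^*$. On the other hand, $U$ contains the Hilbert unit ball, so $U^*$ is contained in that ball. Thus $g$ has dual norm one, and any net in $U^*$ converging weakly to $g$ converges in norm. Splitting a functional into its coordinates now writes it as a sum of $m$ Kadec functionals. By Corollary 3.5, $\nu\le m$.

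*Lower bound.* Fix a positive integer $n<m$. Choose an integer $K\ge1+3\sqrt n/\kappa$, and take $\delta$ from Lemma 5.3. Put $a(\omega)=(\omega,\dots,\omega)\in\mathbb R^d$ and

$$C=\Big\{c:\ |c_i(\omega)|\le\frac1{2d}\text{ a.e. for all }i,\quad\int_0^1a\cdot c\ge\frac\delta{8d}\Big\}.$$

This is a nonempty bounded closed convex set that misses $0$. The sequence $\langle\xi_k\rangle$ is weakly null. By Lemma 5.1, it remains to verify (5.1) with $x_k=\xi_k$.

Let $F=\{y_1,\dots,y_n\}$ and $\rho>\liminf_kr(F;\xi_k)$. For infinitely many $k$, all the numbers $I((y_j-\xi_k)/\rho)$ are at most 1. So (5.2) gives

$$\frac1{2d}\sum_{e\in S_d}I\Big(\frac{y_j-e}\rho\Big)\le1\qquad(1\le j\le n).\tag{5.6}$$

By convexity, $I(y_j/\rho)\le1$, whence $\|y_j/\rho\|_2\le2$. By Chebyshev's inequality, the set

$$A=\{\omega:|y_j(\omega)|\le3\sqrt n\,\rho\text{ for all }j\}$$

has measure at least $1/2$.

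We choose a Borel subgradient $v(s)$ of $\Psi$ at each $s$. If $m=\infty$, take $v(s)=\varphi(s)$. If $m<\infty$, let $i$ be the first index attaining the maximum in $\Psi(s)$. Give $v(s)$ the $i$th coordinate $2s_i$, and the $j$th coordinate $\varphi(s_j)$ for $j\ne i$. Put $v_j(\omega)=v(y_j(\omega)/\rho)$. These functions are bounded on $A$.

For each $\omega\in A$, there is a coordinate in which all of $v_1(\omega),\dots,v_n(\omega)$ lie in $(2\kappa/\sigma)V_K$. For $m=\infty$ this is (5.5). For finite $m$ it follows from (5.5), because each of the $n$ vectors has only one exceptional coordinate and $n<m$. Lemma 5.3 therefore yields

$$\int_A\Big\|a(\omega)-\sum_j\lambda_jv_j(\omega)\Big\|_{\ell_1^d}\,d\omega\ge\frac\delta4\qquad\text{for all }\lambda\in\mathbb R^n.$$

Apply the Hahn–Banach theorem in $L_1(A;\ell_1^d)$, divide the resulting norm-one functional by $2d$, and extend it by zero outside $A$. We obtain

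$$c\in C\quad\text{with}\quad\int_0^1v_j\cdot c=0\qquad(1\le j\le n).\tag{5.7}$$

For fixed $s$, the function $\psi(u)=\Psi(s+u)-\Psi(s)-v(s)\cdot u$ is convex and nonnegative, and $\psi(0)=0$. The vector $-c(\omega)/\rho$ is a convex combination of $0$ and the vectors $-e/\rho$, $e\in S_d$, in which each of the latter has weight at most $1/(2d)$. Hence

$$\psi\big(-c(\omega)/\rho\big)\le\frac1{2d}\sum_{e\in S_d}\psi(-e/\rho).$$

Take $s=y_j(\omega)/\rho$ and integrate. The linear terms vanish, by (5.7) and because $\sum_{e\in S_d}e=0$. With (5.6) we get

$$I\Big(\frac{y_j-c}\rho\Big)\le\frac1{2d}\sum_{e\in S_d}I\Big(\frac{y_j-e}\rho\Big)\le1.$$

Thus $\|y_j-c\|\le\rho$ for all $j$, so $\operatorname{rad}(F;C)\le\rho$. This proves (5.1). ∎

*Remarks 5.5.* (1) For $m=\infty$, the norm is the Luxemburg norm on $L_2[0,1]$ of the Orlicz function $M$. In this one uniformly convex space, each of statements (3) and (4) of Theorem 4.3 characterizes Mosco convergence. Each ceases to do so if any fixed bound is placed on the number of points of $F$.

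(2) Our lower bounds use the structure of function spaces over a nonatomic measure. We do not know whether every infinite dimensional reflexive space has equivalent norms realizing all values of $\nu$.
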